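\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\barS}{\overline{\mathcal{S}}}
\newcommand{\one}{\mathbf{1}}
\setlist[enumerate]{label={(\arabic*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Goal-based portfolio selection with fixed transaction costs:\\
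a short proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor funds several goals at fixed deadlines and pays a strictly positive fee on every trade. Bayraktar, Han and Zhang showed that her value function is continuous and is the unique viscosity solution of a system of quasi-variational inequalities. We give a short proof under the same assumptions. The solution is built by iterated optimal stopping, and subsolutions and supersolutions are compared with it directly, through explicit test functions. Neither the stochastic Perron method nor the doubling of variables is used. The argument gives uniqueness among all solutions of polynomial growth and produces an optimal strategy along the way.
\end{abstract}

\section{Introduction}

In goal-based investing, a list of targets, deadlines and priorities takes the place of a utility function. \citet{Browne} solved a problem with one target and one deadline. Competing goals were treated in discrete time by \citet{Das} and in continuous time by \citet{CZ}. More recently, \citet{CCP} allowed one of the deadlines to be random.

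When each trade carries a minimum fee, portfolio selection becomes an impulse control problem, governed by a quasi-variational inequality (QVI); see \citet{Korn} and \citet{BMS}. \citet{BHZ} placed the goals of \citet{CZ} in the market of \citet{BMS}. Their main result, Theorem 3.4, identifies the value function as the unique viscosity solution of a QVI system and shows that it is bounded and continuous. Their proof, the only one we know of, uses the stochastic Perron method. Two semicontinuous envelopes are introduced, and each is perturbed separately in the interior, at the intermediate deadlines and at the final time. Three comparison results, based on doubling of variables and, in the interior, Ishii's lemma, then show that the envelopes agree. A further perturbation argument gives an optimal strategy.

We prove continuity first, after which most of this work is unnecessary. The proof rests on three observations.
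\begin{enumerate}
\item An explicit function $\psi$ of time and total wealth is a supermartingale between trades and drops by at least one at each trade. A short induction then shows that iterated optimal stopping converges with an error of order $\psi/n$. The limit is continuous, and its martingale properties give both the viscosity property and an optimal strategy.
\item A deadline only supplies a continuous terminal cost for the preceding period. One single-period problem therefore covers all the goals, and $\psi$ does not depend on the targets or weights.
\item Subsolutions and supersolutions need only be compared with the continuous solution, not with each other. A subsolution lies below every iterate. A supersolution can be tested against a resolvent smoothing of the solution, corrected by a multiple of $\psi$.
\end{enumerate}
Beyond basic stochastic calculus, the only result we import is the textbook theorem on optimal stopping with a bounded continuous cost.

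The individual tools have a long history. Iterated optimal stopping goes back to \citet{BL}; see also \citet[Chapter 7]{OS}. Its closest use is by \citet{BM}, who obtain nearly optimal policies for a portfolio with fixed costs and one target. Error bounds are commonly derived from tail estimates on the number of interventions, as in \citet{Perninge}. Our verification argument is of the superharmonic type found in \citet{BCS}. Perturbing by a strict supersolution to control the intervention operator is due to \citet{Ishii}; see also \citet{Seydel}. For optimal stopping of Feller processes, \citet{DM} prove uniqueness by comparison with smooth approximations of the value function. We follow the same principle, with the Yosida approximation in place of their penalty scheme. Our contribution is the short route to the theorem of \citet{BHZ} that these tools provide when combined.

Section \ref{sec:form} recalls the model, and Section \ref{sec:qvi} states the theorem. Its proof occupies Sections \ref{sec:stop}--\ref{sec:compare}. The Appendix proves three routine lemmas and shows that uniqueness requires a growth condition.

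\section{Formulation}\label{sec:form}

The model is that of \citet{BHZ}. Goal $k\in\{1,\ldots,K\}$ has a target $G_k>0$, a weight $w_k>0$ and a deadline $T_k$, where $0=T_0<T_1<\cdots<T_K=T$. Put $B_k:=\sum_{i=k}^K w_iG_i$. Let $W$ be a Brownian motion with augmented filtration $(\cF_t)$. The bank account pays interest at rate $r\in\R$, and the stock has drift $\mu\in\R$ and volatility $\sigma>0$.

A position $x=(x_0,x_1)\in\barS:=[0,\infty)^2$ records the amounts held in cash and in the stock. Write $\cS:=\barS\setminus\{0\}$ and $|x|:=x_0+x_1$. A trade of size $\Delta\in\R$ costs $C(\Delta)$, where:
\begin{enumerate}
\item $C$ is continuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $C_{\min}:=C(0)>0$;
\item $\Delta\mapsto\Delta+C(\Delta)$ is strictly increasing and takes every value in $[0,\infty)$.
\end{enumerate}
Let $\chi:[0,\infty)\to\R$ be the inverse of the map in (2). It is continuous, and $\chi(0)<0$. The position after a trade and the set of feasible trades are
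\begin{equation*}
\Gamma(x,\Delta):=(x_0-\Delta-C(\Delta),\,x_1+\Delta),\qquad
D(x):=\{\Delta:\Gamma(x,\Delta)\in\barS\}=[-x_1,\chi(x_0)].
\end{equation*}
The interval is empty if $\chi(x_0)<-x_1$. If $\chi(x_0)=-x_1$, it contains one trade, which leads to the origin. Every feasible trade satisfies
\begin{equation}\label{eq:loss}
|\Gamma(x,\Delta)|\le |x|-C_{\min}.
\end{equation}

Suppose that goals $k,\ldots,K$ are active at time $t\in[T_{k-1},T_k]$. A strategy consists of stopping times $t\le\tau_1\le\tau_2\le\cdots$, possibly infinite, $\cF_{\tau_n}$-measurable trades $\Delta_n$, and $\cF_{T_i}$-measurable withdrawals $\theta_i\ge0$ for $k\le i<K$. From $X(t-)=x$, the position evolves as
\begin{equation}\label{eq:X}
\begin{aligned}
X_0(s)&=x_0+\int_t^s rX_0(u)\,du-\sum_{n}[\Delta_n+C(\Delta_n)]\one_{\{\tau_n\le s\}}-\sum_{i=k}^{K-1}\theta_i\one_{\{T_i\le s\}},\\
X_1(s)&=x_1+\int_t^s X_1(u)\,[\mu\,du+\sigma\,dW(u)]+\sum_n\Delta_n\one_{\{\tau_n\le s\}}.
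\end{aligned}
\end{equation}
The strategy is \emph{admissible} if $X$ stays in $\barS$ on $[t,T]$. The last goal receives $\theta_K:=L(X(T))$, where $L(x):=x_0+(x_1-C(-x_1))^+$ is the liquidation value. The value function is the array $V=(V_1,\ldots,V_K)$ given by
\begin{equation}\label{eq:V}
V_k(t,x):=\inf\E\Big[\sum_{i=k}^K w_i(G_i-\theta_i)^+\Big],\qquad (t,x)\in Q_k:=[T_{k-1},T_k]\times\barS,
\end{equation}
where the infimum runs over admissible strategies.

Several trades may occur at one instant. Call an admissible strategy \emph{sequential} if, in each period $[t\vee T_{i-1},T_i]$, it makes finitely many trades, each feasible from the position at which it is executed, and then pays $\theta_i$, out of the available cash if $i<K$.

\begin{lemma}\label{lem:seq}
The infimum in \eqref{eq:V} may be restricted to sequential strategies.
\end{lemma}

\section{The QVI system}\label{sec:qvi}

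Let $O_k:=[T_{k-1},T_k)\times\cS$. With $\inf\emptyset=+\infty$, define
\begin{align*}
\cL[f]&:=-\partial_tf-rx_0\,\partial_{x_0}f-\mu x_1\,\partial_{x_1}f-\tfrac12\sigma^2x_1^2\,\partial^2_{x_1}f,\\
\cM[f](t,x)&:=\inf_{\Delta\in D(x)}f(t,\Gamma(x,\Delta)),\\
\cP_k[f](x)&:=\inf_{0\le\theta\le x_0}\big[w_k(G_k-\theta)^++f(T_k,x_0-\theta,x_1)\big],\qquad k<K.
\end{align*}
For the last goal, $\cP_K[\,\cdot\,](x):=w_K(G_K-L(x))^+$, and the argument in brackets is ignored. The QVI system reads, for $k=1,\ldots,K$,
\begin{equation*}
\begin{aligned}
\max\{\cL[V_k],\,V_k-\cM[V_k]\}&=0&&\text{on }O_k,\\
\max\{V_k-\cP_k[V_{k+1}],\,V_k-\cM[V_k]\}&=0&&\text{on }\{T_k\}\times\cS,\\
V_k&=B_k&&\text{on }[T_{k-1},T_k]\times\{0\}.
\end{aligned}
\end{equation*}
We write $f^*$ and $f_*$ for the upper and lower semicontinuous (USC and LSC) envelopes of $f$. The next two definitions restate \citet[Definitions 3.1--3.3]{BHZ} one period at a time.

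\begin{definition}[One period]\label{def:one}
A locally bounded USC function $u:Q_k\to\R$ is a subsolution with terminal cost $F$ if:
\begin{enumerate}
\item $\max\{\cL[\varphi],\,u-\cM[u]^*\}\le0$ at every maximum point of $u-\varphi$ on $O_k$, for every $\varphi\in C^{1,2}(O_k)$;
\item $\max\{u-F,\,u-\cM[u]^*\}\le0$ on $\{T_k\}\times\cS$;
\item $u(\cdot,0)\le B_k$.
\end{enumerate}
A locally bounded LSC function $v$ is a supersolution with terminal cost $F$ if the reverse inequalities hold, with minimum points in (1) and with $\cM[v]_*$ in place of $\cM[u]^*$.
\end{definition}

As usual, local extrema may be used in (1). Indeed, a test function can be glued by a cutoff to a smooth majorant of $u$ or a smooth minorant of $v$. Neighborhoods are always relative to $Q_k$.

\begin{definition}[The system]\label{def:sys}
An array $(v_1,\ldots,v_K)$ of locally bounded functions $v_k:Q_k\to\R$ is a viscosity subsolution if each $v_k^*$ is a subsolution with terminal cost $\cP_k[v_{k+1}^*]$. It is a viscosity supersolution if each $v_{k,*}$ is a supersolution with terminal cost $\cP_k[v_{k+1,*}]$. It is a viscosity solution if it is both.
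\end{definition}

\begin{theorem}\label{thm:main}
Each $V_k$ is continuous on $Q_k$ with $0\le V_k\le B_k$, and $V$ is a viscosity solution of the QVI system. If $u$ is a viscosity subsolution and $v$ is a viscosity supersolution, both of polynomial growth in $x$, then
\begin{equation}\label{eq:sandwich}
u_k^*\le V_k\le v_{k,*}\quad\text{on }Q_k,\qquad k=1,\ldots,K.
\end{equation}
In particular, $V$ is the unique viscosity solution of polynomial growth.
\end{theorem}

This contains Theorem 3.4 of \citet{BHZ}. The uniqueness class there is set by their Propositions 6.1--6.3, which assume $0\le u_k\le B_k$ and $-c(1+|x|^{p_0})\le v_k\le B_k$ with $p_0\in(0,1)$. Appendix \ref{app:growth} shows that some such restriction is unavoidable.

The proof has three parts.
\begin{enumerate}
\item Section \ref{sec:stop} constructs a bounded continuous viscosity solution $(U_1,\ldots,U_K)$.
\item Section \ref{sec:strategy} shows that $U_k=V_k$ by exhibiting an optimal strategy.
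\item Section \ref{sec:compare} places subsolutions below $U_k$ and supersolutions above it.
\end{enumerate}

\section{Iterated optimal stopping}\label{sec:stop}

Fix $k$, and write $a,b,B,Q,O$ for $T_{k-1},T_k,B_k,Q_k,O_k$. Fix also a terminal cost $F$ such that
\begin{equation}\label{eq:F}
F:\barS\to[0,B]\text{ is continuous and }F(0)=B.
\end{equation}
Let $\cU$ be the set of continuous functions $f:Q\to[0,B]$ with $f(\cdot,0)=B$.

The uncontrolled time--space process, started at $z=(t,x)\in Q$ and frozen at the deadline, is
\begin{equation*}
Y^z(s):=\big(t+s',\;x_0e^{rs'},\;x_1e^{(\mu-\sigma^2/2)s'+\sigma W(s')}\big),\qquad s':=s\wedge(b-t),\quad s\ge0.
\end{equation*}
It is strong Markov and pathwise continuous in $(z,s)$. Its position at calendar time $s\in[t,b]$ is denoted by $X^z(s)$, so that $Y^z(s-t)=(s,X^z(s))$. Stopping times for $Y^z$ take values in $[0,b-a]$.

Call a bounded Borel function $f$ on $Q$ \emph{subharmonic} if $f(z)\le\E[f(Y^z(s))]$ for all $z$ and $s$. By the Markov property, $f(Y^z)$ is then a submartingale. Optional sampling applies to stopping times with finitely many values, and to all stopping times if $f$ is continuous. Define the optimal stopping operator by
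\begin{equation*}
\cR[g](z):=\inf_\tau\E[g(Y^z(\tau))].
\end{equation*}

\begin{lemma}\label{lem:ops}
Let $f,g\in\cU$.
\begin{enumerate}
\item $B\wedge\cM[f]\in\cU$. This function equals $\cM[f]$ where $\chi(x_0)\ge-x_1$, and it equals $B$ where $\chi(x_0)\le-x_1$.
\item $\cR[g]\in\cU$. It is subharmonic, and $\cR[g]\le g$ with equality at $t=b$. The first entry time of $Y^z$ into $\{\cR[g]=g\}$ is optimal.
\end{enumerate}
\end{lemma}

One family of barriers is used throughout. For $p\ge1$, set
\begin{equation*}
\psi_p(t,x):=C_{\min}^{-1}\,e^{\lambda(T-t)}(1+|x|)^p,\qquad\lambda:=1+p\max\{|r|,|\mu|\}+\tfrac12\sigma^2p^2.
\end{equation*}
Differentiation gives $\cL[\psi_p]\ge\psi_p\ge1/C_{\min}$, so $\psi_p(Y^z)$ is a positive supermartingale by It\^o's formula and Fatou's lemma. Also, $y\mapsto y^p$ has slope at least one on $[1,\infty)$. Together with \eqref{eq:loss}, these facts give, for every stopping time $\tau$ and every $\Delta\in D(x)$,
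\begin{equation}\label{eq:psi}
\cL[\psi_p]\ge1/C_{\min},\qquad
\E[\psi_p(Y^z(\tau))]\le\psi_p(z),\qquad
\psi_p(t,\Gamma(x,\Delta))+1\le\psi_p(t,x).
\end{equation}

Start from the cost of never trading, and allow one more trade at each step:
\begin{equation*}
U^0(z):=\E[F(X^z(b))],\qquad g^n:=U^0\wedge\cM[U^n],\qquad U^{n+1}:=\cR[g^n].
\end{equation*}
Dominated convergence gives $U^0\in\cU$. By Lemma \ref{lem:ops}, all $g^n$ and $U^n$ lie in $\cU$.

\begin{proposition}\label{prop:limit}
The sequence $U^n$ converges to some $U\in\cU$, with $n|U^n-U|\le B\psi_1$. Moreover:
\begin{enumerate}
\item $U$ is subharmonic, $U\le\cM[U]$, and $U=F\wedge\cM[U]$ at $t=b$.
\item The set $\cI:=\{U=\cM[U]\}$ is closed. If $\tau^z:=\inf\{s\ge0:Y^z(s)\in\cI\}\wedge(b-t)$, then $U(z)=\E[U(Y^z(\tau))]$ for every stopping time $\tau\le\tau^z$.
\item $U$ is a subsolution and a supersolution with terminal cost $F$.
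\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1}. We claim that $n|U^n-U^m|\le B\psi_1$ for all $m\ge n$. This is trivial for $n=0$. Suppose that it holds for $n$. Adding the bound $|U^n-U^m|\le B$ and using \eqref{eq:psi}, we get
\begin{equation*}
(n+1)\,|U^n-U^m|(t,\Gamma(x,\Delta))\le B\big[\psi_1(t,\Gamma(x,\Delta))+1\big]\le B\psi_1(t,x),\qquad\Delta\in D(x).
\end{equation*}
Hence $(n+1)|g^n-g^m|\le B\psi_1$; where $D(x)$ is empty, both obstacles equal $U^0$. The middle inequality of \eqref{eq:psi} now gives $(n+1)|U^{n+1}-U^{m+1}|\le B\psi_1$, which proves the claim.

Thus $U^n$ converges locally uniformly, at the stated rate, to some $U\in\cU$. Put $g:=U^0\wedge\cM[U]\in\cU$. The same computation with $U$ in place of $U^m$ gives $(n+1)|U^{n+1}-\cR[g]|\le B\psi_1$. Therefore $U=\cR[g]$, and (1) follows from Lemma \ref{lem:ops}(2).

{\bf Step 2}. The set $\cI$ is the zero set of the continuous function $\cM[U]-U$ on the closed set $\{\chi(x_0)\ge-x_1\}$, so it is closed. Let $\rho$ be the first entry time of $Y^z$ into $\{U=g\}$. Since $U\le g\le\cM[U]$ and $U=g$ at $t=b$, we have $\rho\le\tau^z$. On $\{\rho<\tau^z\}$, the point $Y^z(\rho)$ is outside $\cI$, so $U=g=U^0$ there. As $U^0(Y^z)$ is a martingale and $U\le U^0$,
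\begin{equation*}
\E[U(Y^z(\tau^z))\mid\cF_\rho]\le U^0(Y^z(\rho))=U(Y^z(\rho))\quad\text{on }\{\rho<\tau^z\}.
\end{equation*}
Hence $\E[U(Y^z(\tau^z))]\le\E[U(Y^z(\rho))]=U(z)$, by optimality of $\rho$. Since $U(Y^z)$ is a submartingale, (2) follows.

{\bf Step 3}. We have $U\le\cM[U]^*$ everywhere and $U\ge\cM[U]_*$ on $\cI$. The terminal conditions therefore follow from (1), and the condition at the origin holds because $U\in\cU$. Let $z\in O$, and let $\varphi$ be a test function, normalized by $\varphi(z)=U(z)$. Let $\zeta>0$ be the exit time of $Y^z$ from a compact neighborhood of $z$ in $O$, chosen disjoint from $\cI$ if $z\notin\cI$. Dynkin's formula gives
\begin{equation*}
\cL[\varphi](z)=\lim_{s\downarrow0}\frac{U(z)-\E[\varphi(Y^z(s\wedge\zeta))]}{s}.
\end{equation*}
If $\varphi\ge U$, the limit is nonpositive by (1). If $\varphi\le U$ and $z\notin\cI$, it is nonnegative by (2). This proves (3).
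\end{proof}

We now go backward through the periods. For $k=K,\ldots,1$, let $U_k$ and $\cI_k$ be given by Proposition \ref{prop:limit} with terminal cost
\begin{equation*}
F_k:=\cP_k[U_{k+1}].
\end{equation*}
Condition \eqref{eq:F} is clear for $F_K$. For $k<K$, the substitution $\theta=\beta x_0$ expresses $F_k$ as the minimum of a continuous function over $\beta\in[0,1]$. Hence $F_k$ is continuous, and $0\le F_k\le w_kG_k+B_{k+1}=B_k=F_k(0)$. By Proposition \ref{prop:limit}(3), $(U_1,\ldots,U_K)$ is a viscosity solution of the QVI system.

\section{Construction of optimal strategies}\label{sec:strategy}

For $z\in\cI_i$, let $\Delta_i^*(z)$ be the smallest minimizer in $\cM[U_i](z)$. For $i<K$, let $\Theta_i(x)$ be the smallest minimizer in $\cP_i[U_{i+1}](x)$, and put $\Theta_K:=L$. By continuity, the sets of minimizers are nonempty and locally bounded, and they have closed graphs. Their smallest elements are thus LSC, and in particular Borel.

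The \emph{feedback strategy} acts as follows in period $i$. Wait until the time--position pair $z$ lies in $\cI_i$, trade $\Delta_i^*(z)$, and repeat from the new position. When $T_i$ is reached at a position $\eta$ with $(T_i,\eta)\notin\cI_i$, pay $\Theta_i(\eta)$ and begin the next period. This is the rule of \citet[Section 7]{BHZ}. The proof below applies to any Borel choice of minimizers, so it also recovers their Theorem 7.3.

\begin{theorem}\label{thm:verify}
For every $k$, we have $V_k=U_k$ on $Q_k$, and the feedback strategy is admissible and optimal.
\end{theorem}

\begin{proof}
Start from $(t,x)\in Q_k$. Suppose that period $i\ge k$ is entered at time $t_0:=t\vee T_{i-1}$, in an $\cF_{t_0}$-measurable position $\xi$. Consider any sequence of individually feasible trades at stopping times $\tau_n\in[t_0,T_i]\cup\{\infty\}$. Let $N\le\infty$ be the number of finite $\tau_n$, and set $\rho_0:=t_0$ and $\rho_n:=\tau_n\wedge T_i$. Put $Z_0:=(t_0,\xi)$. Let $Z_n$ be the time--position pair just after the $n$-th trade, or just before the payment at $T_i$ if $\tau_n=\infty$.

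From $\rho_{n-1}$ until the next trade, the state is the uncontrolled process restarted at $Z_{n-1}$. Along it, $\psi_1$ is a supermartingale and $U_i$ is a submartingale. At the trade, $\psi_1$ drops by at least one, and $U_i$ does not decrease because $U_i\le\cM[U_i]$. Hence
\begin{equation}\label{eq:chain}
\E\big[\psi_1(Z_n)+\one_{\{\tau_n<\infty\}}\bigm|\cF_{\rho_{n-1}}\big]\le\psi_1(Z_{n-1}),\qquad
U_i(Z_{n-1})\le\E\big[U_i(Z_n)\bigm|\cF_{\rho_{n-1}}\big].
\end{equation}
Summing the first inequality gives $\E[N\mid\cF_{t_0}]\le\psi_1(t_0,\xi)$, so $N<\infty$ almost surely. In particular, the feedback strategy is well defined, admissible and sequential. Moreover, $Z_n=(T_i,\eta)$ for all large $n$, where $\eta$ is the position before the payment. For any sequential strategy, the second inequality and bounded convergence give
\begin{equation}\label{eq:period}
\begin{aligned}
U_i(t_0,\xi)&\le\E[U_i(T_i,\eta)\mid\cF_{t_0}]\le\E[F_i(\eta)\mid\cF_{t_0}]\\
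&\le\E\big[w_i(G_i-\theta_i)^++U_{i+1}(T_i,\eta_0-\theta_i,\eta_1)\bigm|\cF_{t_0}\big],
\end{aligned}
\end{equation}
where the term $U_{i+1}$ is absent for $i=K$.

For the feedback strategy, the three inequalities in \eqref{eq:period} are equalities. For the first, Proposition \ref{prop:limit}(2) and the choice of $\Delta_i^*$ give equality in the second part of \eqref{eq:chain}. For the second, $(T_i,\eta)\notin\cI_i$ and Proposition \ref{prop:limit}(1) give $U_i(T_i,\eta)=F_i(\eta)$. The third follows from the choice of $\Theta_i$.

Chaining \eqref{eq:period} over $i=k,\ldots,K$ shows that every sequential strategy costs at least $U_k(t,x)$, and that the feedback strategy costs exactly $U_k(t,x)$. Lemma \ref{lem:seq} completes the proof.
\end{proof}

\section{Comparison principle}\label{sec:compare}

We return to the single-period notation of Section \ref{sec:stop}. The test functions come from the uncontrolled process.

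\begin{lemma}\label{lem:smooth}
The following statements hold.
\begin{enumerate}
\item Let $s\in(a,b]$, and let $\phi\in C^\infty(\R^2)$ be constant outside a compact set. Then $h(z):=\E[\phi(X^z(s))]$ is bounded and $C^{1,2}$ on $[a,s]\times\barS$, and $\cL[h]=0$.
\item Let $f\in\cU$ be subharmonic, let $A\subset Q$ be compact, and let $\varepsilon>0$. Then there is $h\in C^{1,2}(Q)$ with $|h-f|\le\varepsilon$ and $\cL[h]\le\varepsilon$ on $A$.
\end{enumerate}
\end{lemma}

In the next two proofs, $\psi:=\psi_p$, where $p\ge1$ exceeds the growth exponent of the function under consideration.

\begin{proposition}\label{prop:sub}
If $u$ is a subsolution with terminal cost $F$ and has polynomial growth, then $u\le U$.
\end{proposition}

\begin{proof}
{\bf Step 1}. The inequality $u\le\cM[u]^*$ holds on all of $[a,b]\times\cS$. At $t=b$ it is part of the definition. For $z\in O$, let $z_n$ maximize $u-n\|\cdot-z\|^2$ over a compact neighborhood of $z$ in $O$, where $\|\cdot\|$ is the Euclidean norm. Then $z_n\to z$, and $u(z)\le u(z_n)\le\cM[u]^*(z_n)$ for large $n$. It remains to use that $\cM[u]^*$ is USC.

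{\bf Step 2}. Set $\bar u:=u^+$ for $x\ne0$ and $\bar u(\cdot,0):=B$. Then $\bar u$ is USC, $u\le\bar u$, and $\bar u(b,\cdot)\le F$. We show that $\bar u$ is bounded and subharmonic.

Take $s,\phi,h$ as in Lemma \ref{lem:smooth}(1), with $\phi\ge\bar u(s,\cdot)$ on $\barS$. Then $h\ge0$ and $h(\cdot,0)=\phi(0)\ge B$. Let $\delta>0$. If $u-h-\delta\psi$ were positive somewhere on $[a,s]\times\barS$, it would attain a positive maximum, necessarily at a point with $t<s$ and $x\neq0$. At that point $0\ge\cL[h+\delta\psi]\ge\delta/C_{\min}$, which is impossible. Letting $\delta\downarrow0$ gives $u\le h$, and hence $\bar u\le h$.

The choice $s=b$, $\phi\equiv B$ shows that $\bar u\le B$. For any $s$, the nonnegative LSC function $B-\bar u(s,\cdot)$ is an increasing limit of smooth functions with compact support. We may therefore let $\phi$ decrease to $\bar u(s,\cdot)$, which yields $\bar u(z)\le\E[\bar u(s,X^z(s))]$. Thus $\bar u$ is subharmonic, and the case $s=b$ gives $\bar u\le U^0$.

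{\bf Step 3}. Suppose that $\bar u\le U^n$. The set $\{\chi(x_0)>-x_1\}$ is relatively open and excludes $x=0$, and $\cM[U^n]$ is continuous and nonnegative on it. On this set, Step 1 gives $u\le\cM[u]^*\le\cM[U^n]$, so $\bar u\le g^n$. Elsewhere $g^n=U^0\ge\bar u$, by Lemma \ref{lem:ops}(1). Consequently,
\begin{equation*}
\bar u(z)\le\E[\bar u(Y^z(\tau))]\le\E[g^n(Y^z(\tau))]
\end{equation*}
for every stopping time $\tau$ with finitely many values. Since $g^n$ is bounded and continuous, the inequality between the outer terms extends to all stopping times. Hence $\bar u\le\cR[g^n]=U^{n+1}$. By induction, $u\le U^n$ for all $n$, and so $u\le U$.
\end{proof}

\begin{proposition}\label{prop:super}
If $v$ is a supersolution with terminal cost $F$ and has polynomial growth, then $U\le v$.
\end{proposition}

\begin{proof}
Fix $\delta>0$ and put $\Phi:=U-v-\delta\psi$. It suffices to show that $m:=\sup_Q\Phi\le0$. Suppose that $m>0$. Choose $\ell$ such that $\Phi\le0$ for $|x|\ge\ell$, and let $A:=Q\cap\{|x|\le\ell\}$. Then $m=\sup_A\Phi<\infty$. For $\Delta\in D(x)$, the bound $U\le\cM[U]$ and \eqref{eq:psi} give
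\begin{equation*}
v(t,\Gamma(x,\Delta))\ge(U-\delta\psi)(t,\Gamma(x,\Delta))-m\ge(U-\delta\psi)(t,x)+\delta-m.
\end{equation*}
The right-hand side is continuous, so it is also a lower bound for $\cM[v]_*$. That is,
\begin{equation}\label{eq:gap}
\cM[v]_*-v\ge\Phi-m+\delta\quad\text{on }Q.
\end{equation}

Take $0<\varepsilon<\min\{m/2,\,\delta/2,\,\delta/C_{\min}\}$, and let $h$ be given by Lemma \ref{lem:smooth}(2) with $f=U$. Let $\bar z=(\bar t,\bar x)$ minimize the LSC function $v-(h-\delta\psi)$ over $A$. Then $\Phi(\bar z)\ge m-2\varepsilon>0$. This forces $|\bar x|<\ell$, and also $\bar x\ne0$, because $v(\cdot,0)\ge B=U(\cdot,0)$. By \eqref{eq:gap}, $v(\bar z)<\cM[v]_*(\bar z)$, so the other term in the supersolution inequality must be nonnegative at $\bar z$.

If $\bar t=b$, this means $v(\bar z)\ge F(\bar x)\ge U(\bar z)$, contradicting $\Phi(\bar z)>0$. If $\bar t<b$, it means
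\begin{equation*}
0\le\cL[h-\delta\psi](\bar z)\le\varepsilon-\delta/C_{\min}<0,
\end{equation*}
which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:verify}, $V$ is the viscosity solution built in Section \ref{sec:stop}. In particular, $V_k$ is continuous with values in $[0,B_k]$. We prove \eqref{eq:sandwich} by backward induction. The inequalities
\begin{equation*}
\cP_k[u_{k+1}^*]\le F_k\le\cP_k[v_{k+1,*}]
\end{equation*}
are equalities for $k=K$. For $k<K$, they follow from the induction hypothesis, since $\cP_k$ is monotone. Hence $u_k^*$ is a subsolution and $v_{k,*}$ is a supersolution with terminal cost $F_k$. Propositions \ref{prop:sub} and \ref{prop:super} give \eqref{eq:sandwich} for $k$. Finally, any viscosity solution $v$ of polynomial growth satisfies $v_k^*\le V_k\le v_{k,*}$ for all $k$, so $v=V$.
\end{proof}

\appendix

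\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
An admissible strategy makes finitely many trades, since otherwise the fees in \eqref{eq:X} would have an infinite sum. At a deadline, execute all trades before the withdrawal. Each batch of simultaneous trades then starts and ends in $\barS$.

Within a batch, cancel purchases against sales until all volumes have the same sign, allowing zero. This preserves the net volume and increases no fee. Execute the resulting trades in increasing order of $\Delta$. Along the batch, the stock holding is monotone. The cash balance is a concave sequence, because $\Delta+C(\Delta)$ is increasing. Both are nonnegative at the two ends, and hence throughout.

This modification uses only information available at the time of the batch. Any fees saved remain in the bank account. The withdrawals $\theta_i$, $i<K$, can thus be kept unchanged, and $\theta_K$ does not decrease. We obtain a sequential strategy whose cost is no larger.
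\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ops}]
(1) On the closed set $\{\chi(x_0)\ge-x_1\}$,
\begin{equation*}
\cM[f](t,x)=\min_{\beta\in[0,1]}f\big(t,\Gamma(x,\beta\chi(x_0)-(1-\beta)x_1)\big)
\end{equation*}
is continuous with values in $[0,B]$. On the closed set $\{\chi(x_0)\le-x_1\}$, which contains $x=0$, either no trade is feasible or the only feasible trade leads to the origin. Hence $B\wedge\cM[f]=B$ there. A function that is continuous on each of two closed sets is continuous on their union.

(2) Clearly $0\le\cR[g]\le g$, and $\cR[g]=g$ when $t=b$ or $x=0$. As $z'\to z$, pathwise continuity and bounded convergence give
\begin{equation*}
|\cR[g](z')-\cR[g](z)|\le\E\Big[\sup_{0\le s\le b-a}\big|g(Y^{z'}(s))-g(Y^z(s))\big|\Big]\longrightarrow0.
\end{equation*}
Thus $\cR[g]\in\cU$. The remaining assertions are the following classical result \citep[Theorem 2.4 and Corollary 2.9, stated there for maximization]{PS}. Consider a finite-horizon optimal stopping problem for a strong Markov process with continuous paths. If the cost is bounded and continuous and the value function is continuous, then the first entry time into the set where the two agree is optimal, and the value function is subharmonic.
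\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
(1) Write $\cL=-\partial_t-\cD$. Each coordinate of $X^z(s)$ is the corresponding coordinate of $x$ times a factor that does not depend on $x$ and has all moments. We may therefore differentiate in $x$ under the expectation, also on the axes. The chain rule gives $\cD h(z)=\E[(\cD\phi)(X^z(s))]$. The factors depend on time only through $s-t$, so Dynkin's formula gives the same expression for $-\partial_th(z)$. All these derivatives are jointly continuous in $(s,z)$, and $\cL[h]=0$.

(2) For $\alpha>0$ and a bounded continuous function $\phi$ on $Q$, define
\begin{align*}
J_\alpha\phi(z)&:=\int_0^\infty\alpha e^{-\alpha s}\,\E[\phi(Y^z(s))]\,ds\\
&\phantom{:}=\int_t^b\alpha e^{-\alpha(s-t)}\,\E[\phi(s,X^z(s))]\,ds+e^{-\alpha(b-t)}\,\E[\phi(b,X^z(b))].
\end{align*}
If $\phi\in C_c^\infty(\R^3)$, part (1) and Leibniz's rule show that $J_\alpha\phi\in C^{1,2}(Q)$ and
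\begin{equation*}
\cL[J_\alpha\phi]=\alpha(\phi-J_\alpha\phi).
\end{equation*}

The map $(z,s)\mapsto\E[f(Y^z(s))]$ is bounded and continuous, so we can fix $\alpha$ with $|J_\alpha f-f|\le\varepsilon/2$ on $A$. Since $f$ is subharmonic, $f\le J_\alpha f$. Choose uniformly bounded $\phi_j\in C_c^\infty(\R^3)$ that converge to $f$ locally uniformly on $Q$. For each path, the set $\{Y^z(s):z\in A,\ s\ge0\}$ is compact. Bounded convergence therefore gives, uniformly on $A$,
\begin{equation*}
J_\alpha\phi_j\to J_\alpha f,\qquad\cL[J_\alpha\phi_j]\to\alpha(f-J_\alpha f)\le0.
\end{equation*}
Take $h:=J_\alpha\phi_j$ with $j$ large.
\end{proof}

\section{Necessity of a growth condition}\label{app:growth}

This appendix is not used above. It shows that Definition \ref{def:sys}, with local boundedness alone, admits solutions other than $V$.

Let $\gamma(s):=e^{-1/s^2}$ for $s>0$ and $\gamma(s):=0$ otherwise. Consider the odd version of Tychonoff's series \citep[Section 7.1]{John},
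\begin{equation*}
H(s,y):=\sum_{j\ge0}\gamma^{(j)}(s)\,\frac{2^jy^{2j+1}}{(2j+1)!}.
\end{equation*}
It is a smooth solution of $\partial_sH=\frac12\partial_y^2H$ that vanishes for $s=0$ and for $y=0$. Moreover, $\partial_yH(s,0)>0$ for $s>0$. For $(t,x)\in Q_1$ with $x_1>0$, set
\begin{equation*}
y(t,x):=\frac{\log x_1+(\mu-\sigma^2/2)(T_1-t)}{\sigma},\qquad
q(t,x):=B_1+1-cH(T_1-t,y(t,x)).
\end{equation*}
Then $\cL[q]=0$. Choose $c>0$ so large that $q<0$ at some point where $y>0$. Let $v:=V_1\wedge q$ on $\{x_1>0,\ y>0\}$, and let $v:=V_1$ elsewhere on $Q_1$. Since $v=V_1$ near $\{y=0\}$ and near $\{x_1=0\}$, the function $v$ is continuous. Also, $v\le V_1$, $v\ne V_1$, and $v=V_1$ at $t=T_1$.

The function $v$ is a supersolution with terminal cost $F_1$. At points where $v=V_1$, it inherits the required inequalities from $V_1$, because $v\le V_1$ and $\cM[v]_*\le\cM[V_1]_*$. Near any other point it equals $q$, so $\cL[\varphi]\ge\cL[q]=0$ at a minimum point of $v-\varphi$.

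Finally, let $\tilde v:=v$ for rational $t$ and $\tilde v:=V_1$ for irrational $t$. Then $\tilde v^*=V_1$ and $\tilde v_*=v$. Hence $(\tilde v,V_2,\ldots,V_K)$ is a locally bounded viscosity solution that differs from $V$.

\end{document}
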